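# Eleven Outputs of a Noisy One-Time Sensor Are Necessary and Sufficient for Uniform Global Attitude Synchronization Under Directed Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much absolute attitude information networked rigid bodies need in order to synchronize globally. Each body measures the relative attitudes of its neighbors and reads a coarse absolute sensor once, at the initial time. There are at least five bodies with identical sensors. The topology has dwell time $\tau$ and is jointly quasi-strongly connected over windows of length $T\geqslant 12\tau$. Protocols are deterministic, and convergence must be uniform over the switching signals. We prove that, if the sensor is subject to any positive error, then it needs at least eleven outputs, even when the protocol uses identities, memory, discontinuities, and unlimited messages. Eleven outputs suffice: an explicit protocol tolerates sensor errors of $6^\circ$, sends no messages, and converges exponentially from every initial state. For error-free sensors, exactly three bits are needed. Both lower bounds follow from a structural theorem, which states that every successful protocol determines a consistent rule for choosing quaternion signs.

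## I. Introduction

Results on attitude synchronization fall into two groups, according to whether the bodies know their attitudes in a common inertial frame. With absolute measurements, almost global synchronization is possible under switching topologies. With relative measurements alone, the corresponding guarantees require the initial attitudes to lie in a ball of radius less than $90^\circ$ [1], [2].

Zhang, Meng, and Zhang [3] obtained a global result in the first group. Each body uses its absolute attitude to select one of its two initial quaternions. A protocol based on multiplicative quaternion errors then synchronizes every fixed quasi-strongly connected network. The switching case was left open. Notably, their feedback involves only relative quaternions, so the inertial frame is needed only for the initial choice of signs.

In the second group, wider convergence has required other concessions. The hybrid designs of [4]–[6] are global on undirected trees, and auxiliary variables give almost global results on directed graphs [7]. Consensus on spheres of dimension at least two is almost global for undirected graphs [8], but its discrete-time version can fail for directed ones [9]. Randomized gossip synchronizes headings with probability one [10].

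These works leave open how much absolute information global synchronization requires. A related question has been studied for planar robots with inaccurate compasses [11], but we know of no answer for attitudes. We give one for deterministic protocols that read the absolute sensor once and converge uniformly over jointly quasi-strongly connected switching signals. The lower bounds assume at least five bodies with identical sensors, and a connectivity window of at least twelve dwell times. The contributions are as follows.

1) Global exponential synchronization is achieved from one noisy reading with eleven possible values, or from one exact reading with eight.

2) Every successful protocol is shown to determine a consistent rule for quaternion signs. A choice of signs, which is a design device in [3], is therefore unavoidable in this setting.

3) Ten noisy outputs never suffice, and neither do four exact outputs. The optimum is thus eleven outputs with noise and three bits without it.

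The proof of the second contribution adapts the subdivision method used for loop agreement and approximate agreement in distributed computing [12]–[14]. The number eleven is the least number of vertices of a triangulation of real projective three-space, found by Walkup [15]. Our counting lemma is a form of the bounds of Walkup and of Arnoux and Marin [16], and we include a direct proof. What is new is the reduction from arbitrary protocols to this count, together with a sensor that attains it.

Section II collects preliminaries, and Section III states the problem. Section IV constructs the sensors and the protocol. Section V proves the lower bounds. Section VI treats two common sensors, and Section VII concludes.

*Notations:* We identify $\mathbb{R}^4$ with the quaternions, and $\mathbb{S}^3$ is the group of unit quaternions. The scalar and vector parts of $x$ are $\operatorname{Re}x$ and $\operatorname{Im}x$. For $x,y\in\mathbb{S}^3$, we have $\langle x,y\rangle=\operatorname{Re}(x^{-1}y)=\operatorname{Re}(yx^{-1})$. The attitude represented by $\pm x$ is $[x]\in\mathrm{SO}(3)$. The angle between two attitudes is $d([x],[y])=2\arccos|\langle x,y\rangle|$, so a half-turn corresponds to orthogonal quaternions.

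## II. Preliminaries

### A. Graph theory

The topology $\mathscr{G}(t)$ is a piecewise constant directed graph on $\{1,\ldots,N\}$. An edge $j\to i$ means that $i$ receives information from $j$, and $\mathscr{N}_i(t)$ is the set of such $j$. A graph is *quasi-strongly connected* if some node, called a root, has a path to every other node.

For $T,\tau>0$, let $\mathcal{S}(T,\tau)$ be the set of switching signals with two properties. Every interval of constancy has length at least $\tau$. The union of the graphs over every interval of length $T$ is quasi-strongly connected. The following lemma is standard; see, e.g., [17].

**Lemma 1.** *Let $\mathscr{G}\in\mathcal{S}(T,\tau)$ and $\dot z_i=\sum_{j\in\mathscr{N}_i(t)}b_{ij}(t)(z_j-z_i)$, with measurable weights in $[\underline b,\bar b]\subset(0,\infty)$. Then*

$$\max_{i,j}\|z_i(t)-z_j(t)\|\leqslant Ce^{-\gamma(t-t_0)}\max_{i,j}\|z_i(t_0)-z_j(t_0)\|,\qquad t\geqslant t_0,$$

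*where $C,\gamma>0$ depend only on $N,T,\tau,\underline b,\bar b$.*

*Proof.* In a window of length $T+2\tau$, the edges that are present for a time of at least $\tau$ form a quasi-strongly connected graph. The transition matrix over the window is stochastic. Its diagonal entries, and its entries on these edges, are at least some uniform $\delta>0$.

Trace the sets of ancestors of two nodes backward through successive windows. While these sets are disjoint, one of them misses a root of the next graph and therefore grows. Hence they meet within $N-1$ windows. Any two rows of the transition matrix over these windows thus have entries of at least $\delta^{N-1}$ in a common column. The diameter contracts by the factor $1-\delta^{N-1}$. □

### B. Attitude kinematics

Body $i$ has attitude $R_i=[Q_i]$ and obeys

$$\dot Q_i=\tfrac12Q_i\omega_i, \tag{1}$$

where the input $\omega_i$ is its angular velocity in the body frame. The increment $\Delta_i(t)=Q_i(0)^{-1}Q_i(t)$ depends only on this input, so body $i$ knows it. With unit weights, the protocol of [3] is

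$$\omega_i=\sum_{j\in\mathscr{N}_i(t)}\operatorname{Im}(Q_i^{-1}Q_j). \tag{2}$$

Convergence in an open hemisphere is known [18]. We need the following uniform version.

**Lemma 2.** *Let $\mathscr{G}\in\mathcal{S}(T,\tau)$, and apply (2) from a time $t_0$ at which $\operatorname{Re}Q_i\geqslant\mu>0$ for all $i$. Then these inequalities persist, and $d(R_i(t),R_j(t))\leqslant Ce^{-\gamma(t-t_0)}$, where $C,\gamma>0$ depend only on $N,T,\tau,\mu$.*

*Proof.* Equations (1) and (2) give

$$\dot Q_i=\tfrac12\sum_{j\in\mathscr{N}_i}\big(Q_j-\langle Q_i,Q_j\rangle Q_i\big).$$

Put $\varepsilon_i=\operatorname{Re}Q_i$. While $\varepsilon_i>0$, we have $\dot\varepsilon_i\geqslant\frac12\sum_{j\in\mathscr{N}_i}(\varepsilon_j-\varepsilon_i)$. Thus $\min_i\varepsilon_i$ does not decrease. The vectors $z_i=Q_i/\varepsilon_i$ satisfy

$$\dot z_i=\sum_{j\in\mathscr{N}_i}\frac{\varepsilon_j}{2\varepsilon_i}(z_j-z_i),\qquad 1\leqslant\|z_i\|\leqslant\frac1\mu .$$

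Lemma 1 applies, and $d(R_i,R_j)\leqslant\pi\|Q_i-Q_j\|\leqslant\pi\|z_i-z_j\|$. □

## III. Problem formulation

A *sensor* is a family of sets $A_c$, called cells, that cover $\mathrm{SO}(3)$. At time zero, body $i$ receives an output $c_i$ with $R_i(0)\in A_{c_i}$. If several cells contain $R_i(0)$, any of their outputs may occur. All bodies carry the same sensor.

A sensor is *noisy* if its cells are open. For example, suppose that an arbitrary quantizer $h:\mathrm{SO}(3)\to\{1,\ldots,k\}$ is applied after an unknown attitude error smaller than $\eta>0$. The cells are then the open $\eta$-neighborhoods of the sets $h^{-1}(c)$, so the sensor is noisy however small $\eta$ is. An error-free quantizer gives a partition instead.

A *protocol* is any deterministic causal rule, with a unique closed-loop solution, by which each body chooses its input and its messages. Body $i$ may use:

- its identity, the time, its output $c_i$, and the parameters $N,T,\tau$;
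- the whole history of the identities, messages, and relative attitudes $R_i^{\mathrm T}R_j$ of its neighbors $j\in\mathscr{N}_i(t)$.

Links are instantaneous and have unlimited capacity. They are directed, so a body is not told who observes it. No continuity or bound on memory is assumed.

A sensor is *sufficient* if some protocol achieves

$$\lim_{t\to\infty}\ \sup_{\mathscr{G}\in\mathcal{S}(T,\tau)}\ \max_{i,j}\,d(R_i(t),R_j(t))=0 \tag{3}$$

for all initial attitudes and all compatible outputs. We seek the least number of outputs of a sufficient sensor.

**Remark 1.** *Objective (3) asks for a settling time that is valid for all admissible signals. That time may depend on the initial state. Our lower bounds do not cover randomized protocols such as [10]. Nor do they cover eventual agreement with no time bound, as in [19].*

The following notion links the two halves of the paper.

**Definition 1.** A *sign rule* for a sensor assigns to each cell $A_c$ a set $B_c\subset\mathbb{S}^3$, consisting of exactly one quaternion for each attitude in $A_c$, such that

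$$a'a^{-1}\neq-b'b^{-1}\qquad\text{for all } a,a'\in B_c,\ \ b,b'\in B_{c'} \tag{4}$$

and all outputs $c,c'$, equal or not.

Condition (4) is equivalent to $a^{-1}b\neq-a'^{-1}b'$. It says that the relative attitude of two bodies, together with their two outputs, determines the sign of their relative quaternion.

## IV. Synchronization with a coarse sensor

A sensor is *acute with margin* $\mu>0$ if each cell is the image in $\mathrm{SO}(3)$ of a set $B_c\subset\mathbb{S}^3$ such that, for some $m_c\in\mathbb{S}^3$,

$$\langle a,a'\rangle>0\quad\text{and}\quad\langle a,m_c\rangle\geqslant\mu\qquad\text{for all }a,a'\in B_c. \tag{5}$$

These sets form a sign rule, because $a'a^{-1}$ and $b'b^{-1}$ in (4) both have positive scalar parts. If $\mu>1/\sqrt2$, then the second inequality in (5) implies the first.

### A. Two sensors

Consider the eleven reference quaternions

$$1,\qquad \frac{3\pm4\mathbf i}{5},\quad\frac{3\pm4\mathbf j}{5},\quad\frac{3\pm4\mathbf k}{5},\qquad\frac{\mathbf i\pm\mathbf j\pm\mathbf k}{\sqrt3}. \tag{6}$$

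They represent the identity, six rotations of about $106^\circ$ around the coordinate axes, and four half-turns around the diagonals of a cube.

**Lemma 3.** *The sensor that reports a nearest reference attitude in (6), after an error smaller than $6^\circ$, is noisy and is acute with a margin $\mu>1/\sqrt2$.*

*Proof.* For $x=(x_0,x_1,x_2,x_3)\in\mathbb{S}^3$, the largest value of $|\langle x,m\rangle|$ over the references is

$$M=\max\Big\{|x_0|,\ \frac{3|x_0|+4\max_{l\geqslant1}|x_l|}{5},\ \frac{|x_1|+|x_2|+|x_3|}{\sqrt3}\Big\}.$$

Put $y_l=|x_l|/M$ and $u=(5-3y_0)/4\in[\frac12,\frac54]$. Then $y_1,y_2,y_3\leqslant u$ and $y_1+y_2+y_3\leqslant\sqrt3$. Their sum of squares is largest when they are filled up to $u$ one at a time. Hence

$$\frac1{M^2}\leqslant\Big(\frac{5-4u}{3}\Big)^2+
\begin{cases}
3u^2, & \frac12\leqslant u\leqslant\frac1{\sqrt3},\\[2pt]
2u^2+(\sqrt3-2u)^2, & \frac1{\sqrt3}\leqslant u\leqslant\frac{\sqrt3}2,\\[2pt]
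u^2+(\sqrt3-u)^2, & \frac{\sqrt3}2\leqslant u\leqslant\frac54 .
\end{cases}$$

The right side is convex on each interval. Its values at the four endpoints are $1.75$, $1.8043\ldots$, $1.7621\ldots$, and $1.7948\ldots$, so $M^{-2}<1.81$. Every attitude is therefore within

$$\theta_0=\arccos(2/1.81-1)<84^\circ$$

of a reference. Each cell lies within $\theta_0+6^\circ<90^\circ$ of its reference $[m_c]$. Choosing the quaternions nearer to $m_c$ gives (5) with $\mu=\cos((\theta_0+6^\circ)/2)$. □

The next construction is a four-dimensional analogue of the coloring of the sphere by octants [20].

**Lemma 4.** *There is a partition of $\mathrm{SO}(3)$ into eight cells that is acute with margin $1/2$.*

*Proof.* The sixteen closed orthants of $\mathbb{R}^4$ form eight antipodal pairs. Call a pair even or odd according to the parity of its number of minus signs. There are four of each kind.

An attitude is a line in $\mathbb{R}^4$, and its support is the set of indices in $\{0,1,2,3\}$ of its nonzero coordinates. Assign each line to a pair that contains it, as follows.

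1. Axis $0$ gets an even pair. Axes $1,2,3$ get three different odd pairs.
2. A line with support $\{0,l\}$ gets an even pair.
3. A line with support $\{1,2,3\}\setminus\{l\}$ lies in two odd pairs. It gets one that is not used by axis $l$.
4. A line with exactly one zero coordinate lies in two pairs. It gets one that is not used by the axis of that coordinate.
5. Any other line lies in only one pair.

Lines with disjoint supports receive different pairs. Choose one orthant in each pair $c$, and let $B_c$ consist of its unit vectors whose lines are assigned to $c$. Two elements of $B_c$ share an orthant and a nonzero coordinate, so their inner product is positive. Let $m_c$ be the vector of that orthant with entries $\pm\frac12$. Then $\langle a,m_c\rangle=\frac12\sum_l|a_l|\geqslant\frac12$ for $a\in B_c$. □

### B. The protocol

**Theorem 1.** *For every sensor that is acute with margin $\mu$, there is a protocol such that*

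$$d(R_i(t),R_j(t))\leqslant Ce^{-\gamma t}$$

*for all initial attitudes, all compatible outputs, and all $\mathscr{G}\in\mathcal{S}(T,\tau)$. The constants $C,\gamma>0$ depend only on $N,T,\tau,\mu$. The protocol uses neither identities nor $N,T,\tau$. If $\mu>1/\sqrt2$, it uses no messages.*

*Proof.* For the analysis, take $Q_i(0)\in B_{c_i}$.

**Step 1): Initial turn.** During $[0,1]$, body $i$ applies a constant input with $\exp(\omega_i/2)=m_{c_i}^{-1}$. Then

$$\operatorname{Re}Q_i(1)=\operatorname{Re}\big(Q_i(0)m_{c_i}^{-1}\big)\geqslant\mu .$$

From time $1$ on, the bodies apply (2), and Lemma 2 gives the estimate. Since a relative measurement provides only $\pm Q_i^{-1}Q_j$, it remains to recover the sign.

**Step 2): Recovery of the sign.** If $\mu>1/\sqrt2$, Lemma 2 keeps every $Q_i$ at an angle of less than $45^\circ$ from $1$ in $\mathbb{S}^3$. Thus $Q_i^{-1}Q_j$ is the candidate with positive scalar part.

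In general, each body $j$ broadcasts $c_j$ and $\Delta_j(t)$. Body $i$ computes

$$\pm\Delta_i\,(Q_i^{-1}Q_j)\,\Delta_j^{-1}=\pm Q_i(0)^{-1}Q_j(0).$$

By (4), only the correct candidate belongs to $B_{c_i}^{-1}B_{c_j}$. □

## V. Lower bounds for all protocols

### A. Every protocol determines a sign rule

**Theorem 2.** *Let $N\geqslant5$ and $T\geqslant12\tau$. Every sufficient sensor has a sign rule.*

*Proof.* Fix a protocol that achieves (3).

**Step 1): A family of signals.** Bodies $4$ and $5$ serve as relays for bodies $1$ and $2$. Call $\{1,4\}$, $\{2,5\}$, and $\{3\}$ units $1$, $2$, and $3$. The state of a unit consists of the quaternions and histories of its members. Bodies $6,\ldots,N$ always observe body $1$ and are never observed, so they have no influence.

For $1\leqslant i<j\leqslant3$, an *exchange* between units $i$ and $j$ consists of three slots of length $\tau$. Among the first five bodies, the only edges are:

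- $i\to i+3$ in the first slot;
- optionally $j\to i$ in the second slot, in which case unit $i$ *hears*;
- optionally $i+3\to j$ in the third slot, in which case unit $j$ *hears*.

A unit that does not hear is *deaf*. We require at least one of the two units to hear, so an exchange has three outcomes.

The new state of a deaf unit, or of the unit not involved, depends only on its own old state. The new state of a hearing unit depends only on the two old states, and not on whether the other unit hears. For unit $i$, this holds because $j$ receives nothing before the third slot. For unit $j$, it holds because the relay receives nothing after the first slot.

Perform exchanges cyclically for the pairs $12$, $13$, $23$, with arbitrary outcomes. An interval of length $12\tau$ contains three consecutive exchanges. In their union, for each pair among bodies $1,2,3$, one has a path to the other. Hence one of these bodies reaches the other two, and through them all bodies. All these signals belong to $\mathcal{S}(T,\tau)$.

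**Step 2): A triangulation.** Let

$$\mathcal{U}=\{(x,c):x\in\mathbb{S}^3,\ [x]\in A_c\}.$$

For $u=(x,c)$ and $g\in\mathbb{S}^3$, write $gu=(gx,c)$. A unit *starts at* $u$ if each of its members has initial quaternion $x$ and output $c$. Let the three units start at $u,v,w\in\mathcal{U}$.

Begin with a triangle whose vertices have types $1,2,3$ and carry the initial states of the units. For an exchange between $i$ and $j$, replace every edge of type $ij$ by the path

$$(i\text{ deaf})\;-\;(j\text{ hears})\;-\;(i\text{ hears})\;-\;(j\text{ deaf}).$$

Its ends are the old vertices, and its three edges are the three outcomes. Join the two new vertices to the opposite vertex of each adjacent triangle. By Step 1), every vertex receives a well-defined new state.

After $n$ exchanges we obtain a triangulation of the original triangle with these properties.

- Each small triangle carries the states at time $3n\tau$ under one admissible signal.
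- The side $ij$ is a path with an odd number of edges, each joining a vertex of type $i$ to one of type $j$.
- The states on side $ij$ depend only on the initial data of units $i$ and $j$.

For a vertex $p$ of type $i$, let $Q_p$ be the quaternion of body $i$ in that state.

**Step 3): Signs of the sides.** Let $F\subset\mathcal{U}$ be finite, nonempty, and closed under $u\mapsto-u$. By (3), there is an $n$ such that, for all $u,v,w\in F$, the three attitudes in every small triangle are less than $120^\circ$ apart. Then $|\langle Q_p,Q_q\rangle|>\frac12$ on every edge.

The product of the three inner products around a small triangle is positive. Indeed, the product is unchanged when one quaternion is negated, so we may assume that two of the inner products exceed $\frac12$. The third then exceeds $-\frac12$ by the triangle inequality on $\mathbb{S}^3$, and so it is positive.

Let $s_{ij}$ be the sign of the product of $\langle Q_p,Q_q\rangle$ over the edges of side $ij$. Multiply over all small triangles. Each interior edge occurs twice, and we obtain

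$$s_{12}(u,v)\,s_{13}(u,w)\,s_{23}(v,w)=1\qquad(u,v,w\in F). \tag{7}$$

Replacing $u$ by $-u$ changes no attitude and negates every quaternion of type $1$. Since side $13$ has an odd number of edges,

$$s_{13}(-u,w)=-s_{13}(u,w). \tag{8}$$

Suppose next that $u,v,gu,gv\in F$. Starting units $1$ and $2$ at $gu,gv$ instead of $u,v$ preserves their outputs and relative attitudes. All measurements, messages, and inputs along side $12$ are therefore unchanged. Each $Q_p$ on that side becomes $gQ_p$, so

$$s_{12}(gu,gv)=s_{12}(u,v). \tag{9}$$

**Step 4): The sign rule.** Fix $w\in F$, and put $e(u)=s_{13}(u,w)$ and $e'(v)=s_{23}(v,w)$. Equations (7) and (9) give

$$e(gu)e(u)=e'(gv)e'(v).$$

The same identity holds with $u$ replaced by $v$. Together with (8), this yields

$$e(-u)=-e(u),\qquad e(gu)e(u)=e(gv)e(v) \tag{10}$$

whenever the arguments lie in $F$.

Each condition in (10) involves at most four elements of $\mathcal{U}$, and $F$ was arbitrary. By compactness of $\{\pm1\}^{\mathcal{U}}$, some function $e:\mathcal{U}\to\{\pm1\}$ satisfies (10) on all of $\mathcal{U}$.

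Define $B_c=\{x:e(x,c)=1\}$. This set contains exactly one quaternion for each attitude in $A_c$. If (4) failed, then $g=a'a^{-1}$ would satisfy $ga=a'$ and $gb=-b'$. Hence $e(ga,c)e(a,c)=1$ and $e(gb,c')e(b,c')=-1$, which contradicts (10). □

### B. A counting lemma

Let $V$ be a finite set with a sign $\sigma_{pq}=\sigma_{qp}\in\{\pm1\}$ on each pair of distinct elements. A subset $S$ is *balanced* if there are signs $e_p$ such that $e_pe_q=\sigma_{pq}$ for all distinct $p,q\in S$. Equivalently, the three signs of every triple in $S$ have product $1$.

Let $K(V)$ be the simplicial complex with vertices $(p,\pm1)$ whose simplices are the sets $\{(p,e_p):p\in S\}$ arising in this way. Reversing all $e_p$ is a free involution. A continuous map is *odd* if it respects the involutions. The *index* $\operatorname{ind}V$ is the least $n$ for which there is an odd map $K(V)\to\mathbb{S}^n$, with $\operatorname{ind}\varnothing=-1$. *Flipping* $p$ means reversing all the signs $\sigma_{pq}$, which only renames two vertices of $K(V)$.

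We use two standard facts; see [21] for background. An odd map from a symmetric subcomplex to $\mathbb{S}^n$ extends over further simplices of dimension at most $n$. In particular, the index is at most the dimension. Also, collapsing an antipodal pair of simplices through free faces is an odd deformation retraction, so it preserves the index.

Two further observations are needed.

(a) If $S$ is nonempty and balanced, then $\operatorname{ind}(V\setminus S)\geqslant\operatorname{ind}V-1$. Indeed, $K(S)$ consists of two disjoint simplices and maps oddly to $\mathbb{S}^0$, while $K(V)$ lies in the join of $K(S)$ and $K(V\setminus S)$.

(b) Call $p,q$ *twins* if $\sigma_{pq}=-1$ and $\sigma_{pr}=\sigma_{qr}$ for all other $r$. In that case,
$$\operatorname{ind}V\leqslant\max\{1,\operatorname{ind}(V\setminus\{q\})\}.$$
Indeed, the two edges over $\{p,q\}$ lie in no triangle. Once they are removed, $(q,\pm1)\mapsto(p,\pm1)$ defines an odd simplicial map to $K(V\setminus\{q\})$. A map to a sphere of positive dimension extends over the removed edges.

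A set of index at least $n$ contains a balanced set of size $n+1$. By (a) and induction,

$$\operatorname{ind}V\geqslant0,1,2,3\quad\text{requires}\quad|V|\geqslant1,3,6,10,\quad\text{respectively}. \tag{11}$$

**Lemma 5.** *Let $|V|=6$ and $\operatorname{ind}V\geqslant2$. Then every pair lies in exactly two balanced triples, and every set of four elements contains a balanced triple.*

*Proof.* By (a) and (11), no set of four elements is balanced, and the complement of a balanced triple is unbalanced.

Fix any $z\in V$, and flip the other elements so that $\sigma_{zp}=1$ for all $p$. Let $\Gamma$ be the graph of positive pairs on the other five elements. Its edges correspond to the balanced triples containing $z$, and it has no triangle.

Suppose that $\Gamma$ is a forest. Removing leaves one at a time collapses all the triangles over $z$. What remains is $K(V\setminus\{z\})$ together with simplices of dimension at most one. By (11), the index is at most one, a contradiction.

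Suppose that $\Gamma$ contains a cycle $p,q,p',q'$, and let $r$ be the fifth element. The triples $\{r,p,q\}$ and $\{r,p',q\}$ are unbalanced, because their complements are balanced. Hence $\sigma_{rp}=\sigma_{rp'}$. Also $\sigma_{pp'}=-1$, since $\Gamma$ has no triangle. Thus $p,p'$ are twins, which contradicts (b) and (11).

Therefore $\Gamma$ is a pentagon. Its vertices have degree two, and any three of them contain an edge. Since $z$ was arbitrary, both claims follow. □

**Lemma 6.** *If $\operatorname{ind}V\geqslant3$, then $|V|\geqslant11$.*

*Proof.* By (11), we only need to exclude $|V|=10$. In that case no set of five elements is balanced, by (a). Collapse tetrahedra through free triangles for as long as possible. Some tetrahedra must remain, since the index exceeds two. Hence there is a balanced set $S$ of four elements each of whose triples lies in another balanced set of four elements.

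Put $I=V\setminus S$. For each $v\in S$, choose $v'\in I$ such that $(S\setminus\{v\})\cup\{v'\}$ is balanced. By (a), Lemma 5 applies to both $I$ and $(I\setminus\{v'\})\cup\{v\}$.

For distinct $p,q\in I\setminus\{v'\}$, count the balanced triples through $\{p,q\}$ in these two sets. The count shows that $\{p,q,v\}$ is balanced exactly when $\{p,q,v'\}$ is. Thus $\sigma_{vp}\sigma_{v'p}$ is constant on $I\setminus\{v'\}$. After flipping elements of $S$ as needed, we have

$$\sigma_{vp}=\sigma_{v'p}\qquad(v\in S,\ p\in I\setminus\{v'\}). \tag{12}$$

Since $S$ and $(S\setminus\{v\})\cup\{v'\}$ are balanced, $\sigma_{uv}\sigma_{uv'}$ has a single value $\kappa_v$ for $u\in S\setminus\{v\}$. Since $S\cup\{v'\}$ is unbalanced, $\sigma_{vv'}=-\kappa_v$. If $\kappa_v=1$, then $v,v'$ are twins, contrary to (b) and (11). Hence $\kappa_v=-1$ and $\sigma_{vv'}=1$ for every $v\in S$.

With the convention $\sigma_{pp}=1$, equation (12) now holds for all $p\in I$. For distinct $u,v\in S$, it follows that

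$$\sigma_{uv}=-\sigma_{uv'}=-\sigma_{u'v'}.$$

Every triple $\{u,v,w\}\subset S$ is balanced, so $\sigma_{u'v'}\sigma_{v'w'}\sigma_{w'u'}=-1$. This forces $u',v',w'$ to be distinct and to form an unbalanced triple. Thus $\{v':v\in S\}$ is a set of four elements of $I$ with no balanced triple, which contradicts Lemma 5. □

### C. The least number of outputs

We also use the four-dimensional Kochen–Specker theorem.

**Lemma 7** [22], [23]. *No set of lines through the origin of $\mathbb{R}^4$ contains exactly one member of every quadruple of mutually orthogonal lines.*

**Theorem 3.** *Let $N\geqslant5$ and $T\geqslant12\tau$, with sensors, protocols, and objective as in Section III.*

1) *The least number of outputs of a sufficient noisy sensor is exactly eleven.*

2) *No cell of a sufficient sensor contains two attitudes that differ by a half-turn.*

3) *Among all sensors, the least sufficient number of outputs lies between five and eight. The least number of bits is therefore exactly three.*

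*Proof. Sufficiency:* Apply Theorem 1 to the sensors of Lemmas 3 and 4.

*Necessity:* Consider a sufficient sensor, and let $\{B_c\}$ be a sign rule given by Theorem 2.

*1)* Suppose that the cells are open and indexed by a finite set $V$. We first show that each $B_c$ is open, although no regularity of the protocol was assumed.

Let $x\in B_c$, and take a small ball around $x$ in $\mathbb{S}^3$ whose attitudes lie in $A_c$. For $x'$ in this ball, let $y$ be the midpoint of $x$ and $x'$. Then $yx^{-1}=x'y^{-1}=:h$. Choose signs $\alpha,\beta$ with $\alpha y,\beta x'\in B_c$. We have

$$(\alpha y)x^{-1}=\alpha h,\qquad(\beta x')(\alpha y)^{-1}=\alpha\beta h .$$

Condition (4) excludes $\beta=-1$. Thus $x'\in B_c$, and $B_c$ is open.

Next, $B_c$ cannot meet both $B_{c'}$ and $-B_{c'}$. If $a\in B_c\cap B_{c'}$ and $a'\in B_c\cap(-B_{c'})$, then $b=a$ and $b'=-a'$ would violate (4). For $c\neq c'$, put $\sigma_{cc'}=-1$ if $B_c$ meets $-B_{c'}$, and $\sigma_{cc'}=1$ otherwise.

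The open sets $\pm B_c$ cover $\mathbb{S}^3$. For each $x$, the vertices $(c,e)$ with $x\in eB_c$ form a simplex of $K(V)$. Send $x$ to the point whose barycentric coordinates are proportional to $\operatorname{dist}(x,\mathbb{S}^3\setminus eB_c)$. This is an odd map $\mathbb{S}^3\to K(V)$.

By the Borsuk–Ulam theorem, there is no odd map $\mathbb{S}^3\to\mathbb{S}^2$. Hence $\operatorname{ind}V\geqslant3$, and Lemma 6 gives $|V|\geqslant11$.

*2)* If $a,a'\in B_c$ are orthogonal, then $g=a'a^{-1}$ has zero scalar part. Thus $g=-g^{-1}=-aa'^{-1}$, which violates (4).

*3)* Suppose that there are at most four cells, and shrink them to a partition. By 2), four mutually orthogonal lines lie in four different cells. The first cell then contains exactly one line of every such quadruple, which contradicts Lemma 7. □

**Remark 2.** *The initial turn in Theorem 1 is made even if the bodies start aligned. For noisy sensors, under the hypotheses of Theorem 3, some such motion is unavoidable. Suppose that aligned bodies always stayed at rest. Then $s_{12}((x,c),(x,c'))=1$ in the proof of Theorem 2, and hence $e(x,c)=e(x,c')$. This condition passes through the compactness step. The set $\bigcup_cB_c$ and its negative would then be disjoint open sets covering the connected space $\mathbb{S}^3$.*

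**Remark 3.** *The lower bounds involve only five bodies, and the others may have perfect sensors. Nor can a large network avoid the bound by using different quantizers. Given an error level $\eta>0$, choose a finite set $P$ whose open $\eta$-balls cover $\mathrm{SO}(3)$. If more than $4\cdot10^{|P|}$ bodies have at most ten outputs, then five of their quantizers agree on $P$. Labeling each ball by the output at its center gives a noisy sensor with at most ten cells, all of whose readings can occur at these five bodies. The proof of Theorem 3 then rules out (3).*

## VI. Examples

Theorems 1 and 3 also settle two sensors with infinitely many outputs. As before, let $N\geqslant5$ and $T\geqslant12\tau$.

*Case 1: An attitude estimate with bounded error.* Each body obtains one estimate whose error is at most $\rho$. The cells are the closed balls of radius $\rho$. For $\rho<90^\circ$, the sensor is acute with margin $\cos(\rho/2)>1/\sqrt2$. For $\rho\geqslant90^\circ$, a cell contains two attitudes that differ by a half-turn. The sensor is therefore sufficient if and only if $\rho<90^\circ$. In this sense, no deterministic protocol can enlarge the radius in [1], [2] while retaining (3).

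*Case 2: One inertial direction.* Each body measures $R_i^{\mathrm T}b$ exactly, for a fixed unit vector $b$ such as the direction of the sun. Continuous readings add nothing, because they can be computed from the first reading and $\Delta_i(t)$. Every cell is invariant under the half-turn around $b$, so this sensor is not sufficient. Exact knowledge of one direction at all times thus fails where one noisy reading with eleven values succeeds.

## VII. Conclusions

We have considered five or more rigid bodies that read identical absolute sensors once and must synchronize deterministically, uniformly over switching signals in $\mathcal{S}(T,\tau)$ with $T\geqslant12\tau$. Every successful protocol determines a sign rule for quaternions. As a consequence, a noisy sensor needs eleven outputs and an error-free sensor needs three bits. Both bounds are attained by one initial turn followed by the multiplicative quaternion protocol. We have not determined the exact number of outputs in the error-free case, which lies between five and eight, or the optimum for three and four bodies.

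## References

[1] J. Thunberg, W. Song, E. Montijano, Y. Hong, and X. Hu, "Distributed attitude synchronization control of multi-agent systems with switching topologies," *Automatica*, vol. 50, 2014.

[2] J. Thunberg, J. Gonçalves, and X. Hu, "Consensus and formation control on SE(3) for switching topologies," *Automatica*, vol. 66, 2016.

[3] F. Zhang, D. Meng, and J. Zhang, "Global attitude synchronization of networked rigid bodies under directed topologies," arXiv:2203.16396, 2022.

[4] C. G. Mayhew, R. G. Sanfelice, J. Sheng, M. Arcak, and A. R. Teel, "Quaternion-based hybrid feedback for robust global attitude synchronization," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] M. Boughellaba, S. Berkane, and A. Tayebi, "Global attitude synchronization for heterogeneous multi-agent systems on SO(3)," arXiv:2501.11188, 2025.

[6] F. Lin, M. Wang, H. Su, Z. Zeng, and A. Tayebi, "Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3)," arXiv:2611.12851, 2026.

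[7] J. Thunberg, J. Markdahl, and J. Gonçalves, "Dynamic controllers for column synchronization of rotation matrices: A QR-factorization approach," *Automatica*, vol. 93, 2018.

[8] J. Markdahl, J. Thunberg, and J. Gonçalves, "Almost global consensus on the n-sphere," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[9] G. Sidorenko and J. Thunberg, "Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs," arXiv:2610.28341, 2026.

[10] A. Sarlette, S. E. Tuna, V. D. Blondel, and R. Sepulchre, "Global synchronization on the circle," in *Proc. 17th IFAC World Congress*, 2008.

[11] T. Izumi et al., "The gathering problem for two oblivious robots with unreliable compasses," *SIAM J. Comput.*, vol. 41, 2012.

[12] M. Herlihy and S. Rajsbaum, "A classification of wait-free loop agreement tasks," *Theoret. Comput. Sci.*, vol. 291, 2003.

[13] D. Alistarh, F. Ellen, and J. Rybicki, "Wait-free approximate agreement on graphs," arXiv:2103.08949, 2021.

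[14] J. Rybicki and Y. Verbitsky, "Solvability of approximate agreement on graphs and simplicial complexes," arXiv:2606.24666, 2026.

[15] D. W. Walkup, "The lower bound conjecture for 3- and 4-manifolds," *Acta Math.*, vol. 125, 1970.

[16] P. Arnoux and A. Marin, "The Kühnel triangulation of the complex projective plane from the view point of complex crystallography, Part II," *Mem. Fac. Sci. Kyushu Univ. Ser. A*, vol. 45, 1991.

[17] M. Cao, A. S. Morse, and B. D. O. Anderson, "Reaching a consensus in a dynamically changing environment: A graphical approach," *SIAM J. Control Optim.*, vol. 47, 2008.

[18] J. Thunberg, J. Markdahl, F. Bernard, and J. Gonçalves, "A lifting method for analyzing distributed synchronization on the unit sphere," *Automatica*, vol. 96, 2018.

[19] B. Charron-Bost and S. Moran, "MinMax algorithms for stabilizing consensus," *Distrib. Comput.*, vol. 34, 2021.

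[20] C. D. Godsil and J. Zaks, "Colouring the sphere," University of Waterloo research report, 1988.

[21] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[22] S. Kochen and E. P. Specker, "The problem of hidden variables in quantum mechanics," *J. Math. Mech.*, vol. 17, 1967.

[23] A. Peres, "Two simple proofs of the Kochen–Specker theorem," *J. Phys. A*, vol. 24, 1991.
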